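# Thrun's Counter-Based Exploration Rule Is Nearly Cubic in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Thrun (1992) proved that a local counter-based rule, given an action model, finds the goal of any ergodic deterministic environment with $n$ states and depth $l$ within $O(ln^2)$ actions. We show that no exponent in this bound can be lowered. For all large $n$ and all $3\le l\le n$ there is an environment in which the rule, with unfavorable tie-breaking, takes $ln^2/2^{O(\sqrt{\log n})}$ actions. The environments are directed and have many actions per state. The worst case is thus $n^{3-o(1)}$, while that of the closely related LRTA\* rule is quadratic.

Two shorter results complete the picture. Without a model, and with $d$ actions per state, Thrun's bound $O(dln^2)$ improves to $O((d+l)n^2)$, and the term $dn^2$ is needed even at logarithmic depth. In stochastic environments with a known model, the rule applied to expected counters takes $\Theta(Dn^2)$ expected actions in the worst case, however ties are broken. Here $D$ bounds the expected time to the goal under an optimal policy.

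**Keywords:** reinforcement learning, directed exploration, real-time search, lower bounds.

## 1 Introduction

A robot that searches for a goal by counting its visits faces a difficulty. Small counters attract it, but they need not lie on the way to anything new. The rule of (Thrun, 1992) meets this difficulty with a correction: before the robot leaves a state, it lifts the counter of that state above the counter of the state it moves to. This suffices for polynomial search time, even in environments where a random walk takes exponential time (Whitehead, 1991).

The resulting bound $O(ln^2)$ looks wasteful. Its proof allows the counters of neighboring states to differ by $n$, and then allows this to happen on every edge of a path to the goal. Building one such difference occupies about $n$ other states, so one might expect that it can be done only a few times. We show that the same states can be used over and over, and that the bound is nearly attained.

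Section 2 states the results and explains the construction. Section 3 relates them to earlier work, and Section 4 describes their limits. All proofs are in the Appendix.

## 2 The price of counting

An environment is *ergodic* if every state can be reached from every other. In a deterministic environment, $Succ(s)$ is the set of states one action away from $s$, and the *depth* is the largest distance between two states. The *first trial* ends when the goal is entered.

**Exploration rule (Thrun, 1992):** All counters $c(s)$ start at 0. At the current state $s$:

1. Choose a state in $Succ(s)$ with the smallest counter. Call this counter $m$.
2. Replace $c(s)$ by $\max\{c(s),m+1\}$.
3. Move to the chosen state and add 1 to its counter.

Without an action model there is also a Step 0. If $s$ has an untried action, the agent executes such an action in place of Steps 1–3 and adds 1 to the counter of the state reached. A *run* is any behavior consistent with the rule. Thrun breaks ties at random, but his bounds hold for all runs.

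**Theorem (Thrun):** *In an ergodic deterministic environment with $n$ states, depth $l$ and at most $d$ actions per state, the first trial takes $O(ln^2)$ actions with a complete action model, and $O(dln^2)$ actions without one.*

Consider a hub with an action to every other state, a goal that leads back to the hub, and a *pool* $v_1,\dots,v_{n-2}$. State $v_1$ leads to the hub, and every other $v_i$ leads to $v_{i-1}$ and to $v_1$. The depth is 3. Starting at the hub, the agent may walk $v_j,v_{j-1},\dots,v_1$ on its $j$-th excursion, after which these $j$ states all have counter $j+1$. This run takes at least $(n-2)^2/2$ actions. It ends with a difference of about $n$ between hub and goal, and the pool is used up. Our main result repeats the effect along a whole path.

**Theorem 1 (Lower bound with a complete action model):** *There is a constant $C$ such that, for all sufficiently large $n$ and all $3\le l\le n$, some ergodic deterministic environment with $n$ states and depth at most $l$ has a run whose first trial takes at least $ln^2/2^{C\sqrt{\log n}}$ actions.*

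The only way to the goal is a chain of states, each with a side exit. The exits open one after another, starting at the goal end. While an exit is open, it diverts almost all traffic, and a large counter difference forms behind it. Meanwhile the exits farther from the goal must be kept closed by high counters. There are too few states to do this for each exit separately.

We therefore attach the exits to shared *ladders*, in which one high layer closes all exits above it. A high layer can be placed at any position by working through the digits of that position. Each digit costs a constant factor in height, and the base costs a proportional factor in size. With $\sqrt{\log n}$ digits, both costs are $2^{O(\sqrt{\log n})}$.

Thrun's second bound, in contrast, can be improved substantially.

**Theorem 2 (Complexity without an action model):** *In an ergodic deterministic environment, every run with Step 0 completes the first trial within $(4l+3d)n^2$ actions. For every $d\ge2$ and infinitely many $n$, some such environment of depth $O(\log n)$ has a run with at least $dn^2/72$ actions.*

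For $d\le n$ this lowers the worst-case bound from $n^4$ to $n^3$. By Theorem 1, giving the rule a model saves at most a further factor $n^{o(1)}$ in this worst case.

Thrun expected his bounds to extend to several stochastic environments that are not "malicious", meaning that an optimal policy reaches the goal quickly. For the first trial with a known model, we make this precise. In Step 1, choose an action $a$ minimizing $\sum_{s'}P_{ss'}(a)c(s')$, and let $m$ be the minimum. In Step 3, execute $a$ and add 1 to the counter of the state reached. Let $D(s)$ be the least expected number of actions from $s$ to the goal.

**Theorem 3 (Complexity in stochastic environments with a known model):** *If $D(s)\le D$ for all $s$, the expected length of the first trial is at most $4Dn^2$, however ties are broken. For all $n\ge9$ and all integers $D\ge4$, there is such an ergodic environment in which every run takes $\Omega(Dn^2)$ actions.*

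## 3 Counter rules in the literature

Removing Step 2 gives **node counting**, whose worst case is superpolynomial even in undirected graphs (Koenig and Szymanski, 1999), (Koenig *et al.*, 2001); see also (Akash *et al.*, 2016). These lower bounds do not apply to Thrun's rule, since Step 2 is what defeats them. We do borrow one standard device from such examples: a chain in which each state turns back a fixed fraction of the traffic, as in (Cooper *et al.*, 2011).

Overwriting the value of the current state by one plus the smallest successor value gives **LRTA\*** (Korf, 1990). Started from zero, it needs $O(ln)$ actions (Koenig and Simmons, 1996). Koenig *et al.* (2001) compare Thrun's rule with LRTA\* and treat both as polynomial methods. Theorem 1 separates their worst cases by a factor $n^{1-o(1)}$ at every depth $l\ge3$. We know of no earlier superquadratic lower bound for Thrun's rule with a model.

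**Without a model**, every algorithm needs $\Omega(n^3)$ actions in some environments with $d$ and $l$ of order $n$, and suitably initialized Q-learning matches this (Koenig and Simmons, 1993), (Koenig and Simmons, 1996). Theorem 2 shows that Thrun's rule matches it too.

The level-crossing argument in Lemma 2(a) below is Thrun's. The proof of Theorem 2 uses a weighted version of it.

## 4 Limitations and discussion

**Ties.** Theorem 1 and the example in Theorem 2 choose among tied successors adversarially. They limit what can be proved for all runs, which is the form of Thrun's theorem. They do not bound the expected time under random tie-breaking. The example in Theorem 3 does not depend on ties.

**Shape of the environments.** The environments of Theorem 1 are directed and have large out-degree. We have no comparable result for undirected environments or for bounded $d$. In particular, we do not show that the term $ln^2$ in Theorem 2 is needed when $d$ is much smaller than $l$.

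**The remaining factor.** The constant $C$ is large, so Theorem 1 is an asymptotic statement. It leaves open whether the factor $2^{O(\sqrt{\log n})}$ can be removed.

## 5 Conclusion

The bound $O(ln^2)$ describes the true worst case of Thrun's rule up to a factor $n^{o(1)}$. Learning the model adds $O(dn^2)$ to the bound instead of multiplying it by $d$. With a known stochastic model, the bound persists with $D$ in place of $l$, and it is then tight up to a constant.

## Appendix: The worst case of counter-based exploration

Let $s^t$ and $c^t$ be the state and the counters after $t$ actions. The *value* $u^t(s)$ is $c^t(s)-1$ if $s=s^t$, and $c^t(s)$ otherwise. An action changes only the value of the state being left. This value becomes $\max\{c^t(s^t),m+1\}$ under Steps 1–3, and it grows by 1 under Step 0. Values never decrease.

In a deterministic environment with a model and without self-loops, the rule therefore moves from $s$ to a successor $s'$ of least value and sets

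$$u(s)\longleftarrow 1+\max\{u(s),u(s')\}.\tag{1}$$

We may let all values start at 0, since the first update gives 1 either way. For a set $X$ of states, $\min X$ denotes its least value.

### Lower bound with a complete action model

We first reduce Theorem 1 to a problem about acyclic networks. We then build the ladders, and finally the chain.

#### Networks and schedules

A *network* is an acyclic directed graph whose nodes are states and *outlets*. The outlets and the goal are its only sinks. Certain sets of nodes are designated as *inlets*. A *token* sent into an inlet starts at a node of least value in it and moves by (1) until it reaches a sink. Tokens are sent one at a time, and we choose among ties. By acyclicity, a token reads only values that were present when it was sent.

Fix integers $\delta$ and $P$, and put $\Pi=P\delta$. The *moments* are $\tau=0,\delta,2\delta,\dots$, and *period* $p\ge0$ consists of the moments in $[p\Pi,(p+1)\Pi)$. In each moment a *schedule* first *resets* some outlets and then sends some tokens.

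An outlet has value 0 until its first reset. After a reset at moment $\tau$, and until the next one, its value is an integer in $[\tau,\tau+\delta]$. We do not control this integer, and it may change between tokens. A schedule is *admissible* if the following hold whatever these integers are:

- **(A1)** In every period, each outlet is reset at least once and each inlet receives exactly $\Pi$ tokens.
- **(A2)** During period $p$ all values are at most $(p+2)\Pi$.
- **(A3)** No token enters the goal.

**Lemma 1:** *Let a network with $\alpha$ inlets and $\omega$ outlets have an admissible schedule of $M$ periods, and let $\delta\ge2\omega P$. Then adding at most $30\alpha\omega P^3\delta$ states gives an environment with a run that avoids the goal for at least $M\Pi^2/2$ actions.*

**Proof:** Put $y=3\alpha\Pi$ and $q=5\alpha\omega P^2$, so that $y\ge q$. Add a set $Z$ of $q$ states, and let the agent start in $Z$. Replace each outlet, wherever it occurs, by its own set $Y$ of $y$ states with successor set $Z$.

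Add $q$ *sources*. One serves each inlet, $3\alpha P$ serve each set $Y$, and the remaining *idle* ones serve $Z$. A source consists of a pool $v_1,\dots,v_\Pi$ and a *buffer* of $3\Pi$ states. The successor sets are:

- all pool states of all sources, for a state of $Z$;
- $\{v_{i-1},v_1\}$, for $v_i$ with $i>1$;
- the buffer, for $v_1$;
- the set served, for a buffer state.

This adds $4q\Pi+q+\omega y\le6q\Pi$ states.

Each excursion from $Z$ back to $Z$ plays the role of a token. Moment $\tau$ consists of tokens number $q\tau+1,\dots,q(\tau+\delta)$. The resets come first, each carried out by $y$ tokens from the sources of that outlet. These sources have $Py$ tokens per period, and any that are not needed are added to the first reset of the period. The scheduled tokens come next, and idle tokens fill the rest of the moment.

The non-idle sources supply at most $4\alpha\omega P\Pi<q\delta$ tokens in a whole period. Hence every moment ends with an idle token, and every source can be used exactly $\Pi$ times per period. We verify the following claims together, by induction over tokens.

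*Buffers.* A token in period $p$ enters its buffer at a value at most $p\Pi$. Indeed, some buffer state has not been visited since period $p-2$ began. By (A2) and the claims below, a visit in period $p'\le p-3$ writes at most $(p'+2)\Pi+1\le p\Pi$.

*Pools.* After $j$ tokens of a source in period $p$, the states $v_1,\dots,v_j$ have value $p\Pi+j$, and its other pool states have value $p\Pi$. Thus any source with $j<\Pi$ may be chosen next. Its token may walk $v_{j+1},v_j,\dots,v_1$, and by (1) this preserves the claim.

*The set $Z$.* Token $i$ returns to $Z$ at value $\lfloor i/q\rfloor$, and every departure from $Z$ adds exactly 1. Indeed, $Z$ has been left $i$ times before this return. The next pool state has value $\Pi\lfloor i/(q\Pi)\rfloor\le\lfloor i/q\rfloor$.

*Outlets.* If token $i$ passes through $Y$, it writes $\lfloor i/q\rfloor+1$ there. Indeed, some state of $Y$ was not visited by the preceding $q-1$ tokens, and so has value at most $\lfloor i/q\rfloor$. A reset at moment $\tau$ therefore brings all values of $Y$ into $[\tau+1,\tau+\delta]$. At most $2\alpha\Pi<y$ scheduled tokens arrive before the next reset, so $\min Y$ stays in this interval. Likewise $\min Y=0$ before the first reset.

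The run thus carries out the schedule. The $j$-th token of a source in a period takes at least $j$ actions, so each period takes at least $\Pi^2/2$ actions. □

#### Ladders

We use the parameters

$$K=\lceil\sqrt{\log_2 n}\,\rceil,\quad k=2^K,\quad J=13Kk+2,\quad U=32J,\quad S=13K+1,\quad r=K^2+1.$$

Two integers $N\ge3$ and $\delta$ will be chosen at the end. With $V=3JUN$, they will satisfy $10V\le\delta\le n/8$. In particular $N\le n\le k^K$. Put

$$g=8\delta,\qquad G=(r+1)g,\qquad x_\nu=20^{S+1-\nu}G\quad(1\le\nu\le S+1),$$

$$\Pi=12Ux_1,\qquad R=\Pi/g,\qquad \Lambda=\tfrac34\Pi-G.$$

The numbers $R$ and $P=\Pi/\delta$ depend only on $K$ and are $2^{O(K)}$. Also $\Pi/16$ is a multiple of $g$, and $G,x_1\le\Pi/64$.

A *bundle* is a set of $U$ states with a common successor set. A *ladder* has the following parts.

- **Layers** $A_0,\dots,A_{N-1}$. Layer $A_i$ consists of bundles $A_{i,1},\dots,A_{i,13}$ and has successor set $A_{i-1}$. Here $A_{-1}$ is the ladder's own outlet. The second index of a bundle is its *track*.
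- **Exits** $E_0,\dots,E_{N-1}$. The exit $E_i$ is a bundle with successor set $A_i$. The union of all exits is an inlet.
- **Feeders.** A feeder for target bundles $T_1,\dots,T_m$, listed by increasing index, consists of new bundles $F_0,\dots,F_m$. The successor set of $F_j$ is $T_j\cup F_{j-1}$ for $j\geq1$, and $F_0$ leads to the outlet. The bundle $F_m$ is an inlet.

One feeder has all the exits as targets. In addition, for each $1\le\ell\le K$, each $0\le z<k$ and each track $v$, there is a feeder whose targets are the $A_{i,v}$ with
$$i\equiv zk^{K-\ell}\pmod{k^{K-\ell+1}}.$$
A ladder has $J$ inlets and at most $V$ states. All levels $H,\beta,h$ below are integers.

**Lemma 2:** *In a ladder the following hold.*

*(a) For each $H$, at most $V$ tokens meet a value below $H$ and later a value at least $H$.*

*(b) If a set $C$ of $w$ states is entered $m\ge1$ times at its least value, each time at a value at least $H$, then $\min C\ge H+\lfloor m/w\rfloor$ afterwards.*

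*(c) Let $\mathcal C$ be a family of sets, each having at least $w$ states and each met at most once by any path. Let all values in their union $X$ start at most $\beta$. When a token is sent, put $\lambda=\max\{\beta,\max_{C\in\mathcal C}\min C\}$. Suppose that whenever the token visits $X$, the state visited and the next node both have value at most $\lambda$. If at most $m$ tokens write a value above $\beta$ in $X$, then all values in $X$ stay at most $\beta+\lceil m/w\rceil$.*

**Proof:** (a) Such a token lifts some state from below $H$ to above $H$. This can happen only once per state.

(b) At most $w$ entries can occur at any one value of $\min C$.

(c) Tokens write at most $\lambda+1$. Hence initially, and just after each increase of $\lambda$, all values in $X$ are at most $\lambda$. Another increase is by 1 and requires rewriting a whole set of $\mathcal C$, which takes $w$ of the $m$ tokens. Writing $\beta+j$ therefore takes at least $(j-1)w+1$ of them. □

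The next lemma raises one bundle while keeping everything below it low.

**Lemma 3:** *Let $T=T_a$ be a target of a feeder, with successor set $A_i$, $i\ge0$. Let $x\ge16\delta$ be a multiple of 4. Suppose that*

*(i) the outlet has its value in $[h-5x,\,h-5x+\delta]$;*

*(ii) the feeder, the targets $T_1,\dots,T_a$ and the layers $A_0,\dots,A_i$ have values at most $h-5x$;*

*(iii) every path from a target $T_j$ with $j>a$ to the outlet contains a value at least $h+10x$.*

*Send $12Ux$ tokens into the feeder. Afterwards all targets $T_j$ with $j\ge a$ have values at least $h+x/2$. Every state of $A_0,\dots,A_{i+1},E_0,\dots,E_i$ that lies outside $T$ and started at most $h-5x$ ends at most $h-x/4$.*

**Proof:** Put $f=h-5x$ and $C_j=T_j\cup F_{j-1}$.

*Few tokens go astray.* By Lemma 2(c), applied to the bundles of the feeder, its values stay at most $f+\delta+12x<h+10x$. Call a token a *stray* if it moves from the feeder into some $T_j$ with $j>a$. By (iii) and Lemma 2(a), there are at most $V$ strays. By (i) and Lemma 2(a), at most $V$ tokens meet a value below $f$. Call all other tokens *regular*.

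*The target rises.* Each regular token enters $C_a$, and each $F_j$ with $j\ge a$, at its least value. When the last regular token is sent, Lemma 2(b) shows that each of these sets has least value at least
$$f+\lfloor(12Ux-2V-1)/(2U)\rfloor\ \ge\ f+6x-\delta\ \ge\ h+x/2 .$$
For $j>a$ this token chooses $F_{j-1}$ over $T_j$, so the same bound holds for $T_j$.

*The layers stay low.* Take twelve tracks that contain no target. Their parts in $A_0,\dots,A_i$ are sets of size $12U$, entered only at their least values. By Lemma 2(c) they stay at most $f+\delta+x$. With $\beta=f+x+2\delta$, we therefore have throughout

$$\min A_{i'}\le\beta-\delta\qquad(-1\le i'\le i).\tag{2}$$

*About half of the tokens enter the target.* Consider the family $C_1,\dots,C_a$, with $w=2U$ and this $\beta$. A token enters $C_j$ either from $F_j$, at value $\min C_j$, or from a layer. For $j<a$, an entry from a layer is at a value below $\beta$, by (2). For $j=a$, only strays enter from a layer. The next node has value $\min C_{j-1}$ or a value below $\beta$.

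So all tokens except strays satisfy the hypothesis of Lemma 2(c). A stray raises the current upper bound by at most 1. Applying Lemma 2(c) to each of the at most $V+1$ stretches between strays bounds all values of the family by
$$\beta+6x+2V+1\le f+7x+3\delta .$$
Each regular token that enters $F_{a-1}$ raises one of its $U$ states from a value at least $f$. Hence at most $U(7x+3\delta)+V\le U(7x+4\delta)$ tokens enter $F_{a-1}$.

*The lower targets stay low.* Now consider the family $C_1,\dots,C_{a-1}$. All tokens satisfy the hypothesis of Lemma 2(c). By (2), only those passing through $F_{a-1}$ can write a value above $\beta$ in it. Its values therefore stay at most
$$\beta+\tfrac72x+2\delta=h-\tfrac12x+4\delta\le h-\tfrac14x .$$

Finally, the other states of $A_0,\dots,A_i$ are entered only at the least value of their layer, so they stay at most $\beta$. States of $A_{i+1}\setminus T$ are visited only by strays, so those that started at most $f$ stay at most $\beta-\delta+V\le\beta$. Exits that are not targets are not visited. Since $\beta\le h-x/4$, the lemma follows. □

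To *refresh* a ladder at moment $\tau$ is to reset its outlet and send $\delta$ tokens into the union of its exits. Afterwards all exits have values at least $\tau$. Otherwise each of these $\delta>V$ tokens would have started below $\tau$, contradicting Lemma 2(a).

**Lemma 4:** *Let $0\le p\le N-3$, and let $h\geq5x_1$ be a moment. Suppose that all states of a ladder have values at most $h-5x_1$. There is a sequence of operations, in the moments $h-5x_1,\dots,h-5x_S$ and $h$, after which*

- *all exits have values at least $h$;*
- *the exits $E_i$ with $i>p$ have values at least $h+10G$;*
- *$E_p$ and $A_0,\dots,A_p$ have values at most $h+2\delta$.*

*The operation at moment $h$ is a refresh. Each feeder receives at most $\Pi$ tokens, all in a moment whose distance from $h$ depends only on the feeder.*

**Proof:** For $0\le\ell\le K$, let $b_\ell$ be the least multiple of $k^{K-\ell}$ that is at least $p+2$. Then $b_0\ge N$ and $b_K=p+2$. Moreover
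$$b_\ell\le b_{\ell-1}<b_\ell+k^{K-\ell+1}.\tag{3}$$

We perform rounds $\ell=1,\dots,K$, each with one step per track. Step $\nu=13(\ell-1)+v$ takes place at moment $h-5x_\nu$. The round is *active* if $b_\ell<\min\{b_{\ell-1},N\}$, and otherwise its steps do nothing. In an active round, step $\nu$ resets the outlet and applies Lemma 3 with $x=x_\nu$ and $T=A_{b_\ell,v}$. It uses the feeder with parameters $\ell$ and $v$ that has this target.

The following holds before step $\nu$ of round $\ell$.

- Layer $A_{b_{\ell-1}}$, if it exists, and the bundles already treated in this round have values at least $h+10x_\nu$.
- All unused feeders, and all layers and exits of index below $b_\ell$, have values at most $h-5x_\nu$. In an active round, so do the untreated bundles of $A_{b_\ell}$.

This is true at the start, and it gives hypothesis (ii). By (3), every higher target of the feeder lies above $A_{b_{\ell-1}}$, which gives (iii). Lemma 3 preserves the invariant, because $x_\nu/2=10x_{\nu+1}$ and $x_\nu/4=5x_{\nu+1}$. Doing nothing preserves it too. At the end of round $\ell$ the whole of $A_{b_\ell}$, if it exists, is high, as the next round requires.

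In step $S$, at moment $h-5x_S$, reset the outlet and apply Lemma 3 to $T=E_{p+1}$ with $x=x_S$. Hypothesis (iii) holds because all higher exits lead through $A_{p+2}$. Now the exits of index above $p$ have values at least $h+10G$, while $E_p$ and $A_0,\dots,A_p$ have values at most $h-5G$.

Finally refresh at moment $h$. The states of $E_p,A_0,\dots,A_p$ lead only to each other and to the outlet. Starting from the bound $h+\delta$, each of the $\delta$ tokens raises their maximum by at most 1. □

#### The chain

The network consists of $R$ ladders, a chain $s_L,\dots,s_0$ with $L=R(N-2)$, the goal, $\Pi$ *spare* states, and one further outlet $o$.

Write $j\in\{1,\dots,L\}$ as $j=pR+\rho$ with $1\le\rho\le R$. Let $e_j$ be one fixed state of exit $E_p$ in ladder $\rho$. Put
$$Succ(s_j)=\{s_{j-1},e_j\},\qquad h_j=\Pi/4+(j-1)g .$$
The successors of $s_0$ are the goal and the spare states, and the spare states lead to $o$. The set $\{s_L,o\}$ is an inlet. The schedule lasts $N-2$ periods, and operations that would fall later are omitted.

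**Schedule of the ladders.** *Cycle* $j=pR+\rho$ occupies ladder $\rho$ during the moments in $[h_j-\Pi/4,\ h_j+3\Pi/4)$. Each ladder thus starts one cycle per period. A cycle has three parts.

1. In its first moment, the ladder is refreshed. Each of its inlets also receives as many extra tokens as are needed to make that inlet's total for the current period exactly $\Pi$.
2. The operations of Lemma 4 are carried out, with $h=h_j$ and this $p$.
3. The ladder waits.

In addition, every ladder whose first cycle starts after moment $\Pi/2$ is refreshed at moment $\Pi/2$.

The numbers of extra tokens are known in advance. They are nonnegative, since a feeder is used at most once per period by Lemma 4, and a ladder is refreshed at most three times per period.

**Schedule of the chain.** The inlet $\{s_L,o\}$ receives $\delta$ tokens in every moment, after the ladder operations. Before moment $\Lambda$, both of its nodes have value 0, and the tokens go to $o$. From moment $\Lambda$ on, $o$ is reset in every moment. Now (A1) holds.

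Let $\kappa$ be the number of tokens that have entered the chain so far. By (1) and induction, $u(s_j)$ is the number of visits to $s_j$, because $s_{j-1}$ is never visited more often than $s_j$. A token of moment $\tau\ge\Lambda$ is therefore sent with

$$\tau-\Lambda\le\kappa<\tau-\Lambda+\delta,\tag{4}$$

and it enters the chain, since $u(s_L)=\kappa<\tau$.

*Stage* $i\ge1$ consists of the $g$ tokens sent with $h_i\le\kappa<h_{i+1}$. Since $\kappa<Lg$, only stages $i\le L$ occur. Ties at $s_j$, $j\ge1$, are resolved in favor of $s_{j-1}$, except that $s_j$ prefers $e_j$ in stage $j+r$. State $s_0$ prefers spare states.

The next two lemmas together prove the following statement, by induction over tokens.

> **(I)** A token moves from $s_j$ to $e_j$ only in stages $j,\dots,j+r$.

These stages contain $G$ tokens. By (4), they lie in the waiting part of cycle $j$.

**Lemma 5:** *As long as (I) has held, the following are true.*

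*(a) Lemma 4 applies in every cycle. During cycle $j$, the values of its ladder are at most $h_j+\Pi/4$.*

*(b) If a token enters the chain with $\kappa\le h_j$, then $u(e_j)\ge\kappa$.*

*(c) At the start of stage $j$ we have $u(e_j)\le h_j+2\delta$. Throughout stages $j,\dots,j+r$ we have $\min Succ(e_j)\le h_j+3\delta$.*

**Proof:** (a) At the start of cycle $j$, the values of the ladder are at most $h_j-\Pi/4$. For a later cycle this follows by induction. Before a first cycle the values are 0, or else they are at most $\Pi/2+2\delta$ and the cycle starts at $\Pi/2+g$ or later.

Tokens from the ladder's own inlets enter every bundle at its least value. Every state has a whole bundle or the outlet among its successors. So Lemma 2(c) applies to the family of all bundles. A cycle has at most $2J\Pi$ such tokens, and they add at most $2J\Pi/U=\Pi/16$.

After the first moment, the values are thus at most $h_j-\Pi/4+\delta+\Pi/16\le h_j-5x_1$, as Lemma 4 requires. At most $G$ tokens arrive later from the chain, each raising the bound by at most 1. This gives $h_j+\delta+\Pi/16+G\le h_j+\Pi/4$.

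(b) Let $\tau$ be the current moment, and consider the ladder containing $e_j$. If it has not started a cycle, then $\Pi/2\le\Lambda\le\tau<\Pi$. Its exits are at least $\Pi/2$, while $\kappa<\Pi-\Lambda\le\Pi/2$.

Otherwise let it be in cycle $j'$. If $\tau<h_{j'}$, its exits are at least $h_{j'}-\Pi/4$, while $\kappa<h_{j'}-\Lambda$. If $\tau\ge h_{j'}$, then (4) gives $\kappa<h_{j'}+G$, and we use Lemma 4. For $j>j'$ it gives $u(e_j)\ge h_{j'}+10G>\kappa$. For $j\le j'$ it gives $u(e_j)\ge h_{j'}\ge h_j\ge\kappa$.

(c) The first claim follows from Lemma 4. For the second, apply Lemma 2(c) to the layers $A_0,\dots,A_p$. They rise above $h_j+2\delta$ by at most $\lceil G/(13U)\rceil\le\delta$. □

**Lemma 6:** *Statement (I) holds, and the schedule is admissible.*

**Proof:** A token sent with $\kappa<h_j$ finds $u(s_{j-1})\le\kappa\le u(e_j)$, by Lemma 5(b). Hence it does not move to $e_j$. In particular, all tokens of stage $j$ reach $s_j$, and at the start of that stage $u(s_{j-1})=h_j\le u(e_j)$.

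In stages $j,\dots,j+r-1$, a token moves to $e_j$ only if $u(e_j)<u(s_{j-1})$. So at least half of the tokens of stage $j$ move to $s_{j-1}$. At the end of that stage, $u(s_{j-1})\ge h_j+4\delta$.

By Lemma 5(c), a visit to $e_j$ in these stages writes at most $\max\{u(s_{j-1}),\,h_j+3\delta+1\}$. Consequently

$$u(e_j)\le u(s_{j-1})\tag{5}$$

holds between tokens throughout stages $j+1,\dots,j+r-1$, and at the start of stage $j+r$. In stages $j+1,\dots,j+r-1$, a move to $s_{j-1}$ makes (5) strict, so the next token at $s_j$ moves to $e_j$. Thus if $m$ tokens reach $s_j$ in one of these stages, at most $\lceil m/2\rceil$ of them continue down the chain.

Now take a stage $i>r$. Apply this halving at $s_{i-1},\dots,s_{i-r+1}$. Since $g\le n\le2^{r-1}$, at most one token reaches $s_{i-r}$. By (5) and our choice among ties, that token moves to $e_{i-r}$. No token of stage $i$ gets farther, which proves (I).

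Only the first $h_{r+1}\le\Pi$ tokens of the chain can reach $s_0$. Each of them finds a spare state of value 0, which proves (A3). At moment $\tau$ all values are at most $\tau+\Pi$. For a ladder in a cycle this follows from Lemma 5(a), and for all other nodes it is immediate. This proves (A2). □

**Proof of Theorem 1:** The network has $\alpha=RJ+1$ inlets, $\omega=R+1$ outlets and at most $RV+L+\Pi+2$ states. Choose an integer $\Gamma=2^{O(K)}$, depending only on $K$, such that $\Gamma\ge\max\{30JU,\,2\omega P\}$ and the environment of Lemma 1 has at most $\Gamma\delta$ states.

If $l<3\Gamma^2$, the example of Section 2 proves the theorem. Otherwise put
$$\delta=\lfloor n/\Gamma\rfloor,\qquad N=\lfloor l/\Gamma^2\rfloor\ge3 .$$
Then $\Gamma N\le\delta$. Hence $10V\le\delta\le n/8$ and $\delta\ge2\omega P$, as required.

Apply Lemma 1. Add states leading only to the goal until there are $n$ states, and give the goal an action to every other state. Neither change affects the run.

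From outside the chain, any state can reach the goal by descending at most one ladder, passing through $Z$ and the source of $\{s_L,o\}$, and following the chain. A pool is crossed through the edge to $v_1$, and a feeder can be left at once. So the environment is ergodic, with depth at most $L+N+12\le\Gamma^2N\le l$.

The first trial takes at least
$$\frac{(N-2)\Pi^2}{2}\ \ge\ \frac12\cdot\frac{l}{4\Gamma^2}\cdot\Big(\frac{n}{2\Gamma}\Big)^2=\frac{ln^2}{32\,\Gamma^4}$$
actions, and $\Gamma=2^{O(\sqrt{\log n})}$. □

### Complexity without an action model

**Proof of Theorem 2:** Let $\nu_t\le dn$ count the uses of Step 0 among the first $t$ actions. Call the other actions *ordinary*. We show, by induction on the distance to the goal, that throughout the first trial

$$u^t(s)\le4n\cdot\mathrm{dist}(s)+3\nu_t.\tag{6}$$

The goal has value 0. Suppose (6) holds for $s$, and let $\hat s$ be a predecessor of $s$ one step farther from the goal. Let $b_t$ be the right side of (6) for $s$. Define
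$$\Psi_t=\sum_{y\ne s^t}\phi\big(u^t(y)-b_t\big),\qquad \phi(z)=\min\{\max\{z,0\},3n\}.$$
Then $0\le\Psi_t\le3n^2$. An ordinary action never decreases $\Psi$: a self-loop leaves it unchanged, and otherwise the state left ends with a larger value than the state entered. A use of Step 0 decreases $\Psi$ by at most $6n$, namely $3n$ for the term removed and at most 3 for each other term.

Suppose $u^t(\hat s)>b_t+3n$. Let $t_0<t$ be the last time with $u^{t_0}(\hat s)\le b_{t_0}+3n$, and put $\Delta=\nu_t-\nu_{t_0}$.

Consider an ordinary action from $\hat s$ between $t_0$ and $t$. It leads to a state with counter at most the current $b$, and it leaves $u(\hat s)$ above $b+3n$. Hence Step 2 has no effect, $u(\hat s)$ grows by exactly 1, and $\Psi$ grows by $3n$. There are thus at most $n+2\Delta$ such actions. Step 0 adds at most $\Delta$ more to $u(\hat s)$. Therefore
$$u^t(\hat s)\le b_{t_0}+4n+3\Delta=b_t+4n,$$
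which proves (6).

The number of actions is at most the sum of the counters. By (6), this is at most $(n-1)(4nl+3dn)+1\le(4l+3d)n^2$.

For the lower bound, let $m\geq2$ be a power of 2. Take a pool $v_m,\dots,v_1$, with edges from $v_i$ to $v_{i-1}$ and to $v_1$ for $i>1$, and start at $v_m$. Make $v_1$ the root of a complete binary tree with $2m$ leaves. Each leaf has $d$ actions leading to $v_m$, except that one action of one leaf leads to the goal. Make the goal the root of a second binary tree whose leaves are the pool states. Then $n=6m-3$, and the depth is $O(\log n)$.

Let the action leading to the goal be the last one tried at its leaf. As long as the leaves have untried actions, the counters in the first tree are plain visit counts, and every inner node splits its visits evenly. So the first $2m(d-1)$ passes through the tree visit each leaf $d-1$ times and avoid the goal.

Each pass raises $u(v_1)$ by 1. By induction, no pool state has a larger value than $v_1$ between passes. Steps 1–3 therefore always allow the move from $v_i$ to $v_{i-1}$. Step 0 forces a shortcut in at most $m$ passes, and every other pass takes at least $m$ actions. The total is at least $(2d-3)m^2\ge dn^2/72$. □

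### Complexity in stochastic environments

**Proof of Theorem 3:** Let $x_t=c^t(s^t)$, and let $m_t$ be the minimum found in Step 1. Call action $t$ *steep* if $x_t>m_t+2n$. Let $B_t$ count the steep actions before time $t$. We claim that throughout the first trial

$$u^t(s)\le(2n+1)D(s)+B_t\qquad\text{for all }s.\tag{7}$$

A steep action raises both $u(s^t)$ and $B$ by 1. Any other action writes at most $m_t+2n$. Some action $a$ at $s^t$ satisfies $\sum_{s'}P_{s^ts'}(a)D(s')=D(s^t)-1$. Since $c^t\le u^t+1$, induction gives
$$m_t\le(2n+1)(D(s^t)-1)+B_t+1 .$$
This proves (7).

Put $\Phi_t=2\sum_sc^t(s)-x_t$. Let $j_t=\max\{0,m_t+1-x_t\}$ be the increase made in Step 2. The sum of the counters grows by $j_t+1$. Given the past, the expectation of $x_{t+1}$ is at most $m_t+j_t+1$, even if the action has a self-loop. The expected increase of $\Phi$ is thus at least $1+(x_t+j_t-m_t)$. This is at least 1 always, and at least $1+2n$ for a steep action.

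Let $\sigma$ be the length of the first trial, truncated at any fixed time. Using (7) and the fact that the goal has value 0,
$$E[\sigma]+2nE[B_\sigma]\le E[\Phi_\sigma]\le2(n-1)(2n+1)D+2nE[B_\sigma]+2 .$$
Hence $E[\sigma]\le4Dn^2$, and the truncation can be removed by monotone convergence.

For the lower bound, put $k=\lfloor(n-5)/2\rfloor$. The environment is as follows.

- The start state leads to a hub.
- The hub has $k$ actions, leading to $k$ different states that all lead to $v_k$.
- Each $v_i$ with $i>1$ leads to $v_{i-1}$ and to the hub.
- State $v_1$ leads to the hub and to two further states, which lead to the hub.
- One more action of the hub reaches the goal with probability $1/(D-2)$, and otherwise stays at the hub.

The goal leads to every other state. If $n$ is even, add one state that leads only to the goal. Then $D(s)\le D$ for all $s$.

By induction, the following holds at the $t$-th visit to the hub, as long as the stochastic action has not been used. The hub has counter $t$, and each $v_i$ has counter $t-1$. The least counter among the $k$ deterministic successors of the hub is $\max\{0,t-k\}$, and one of the two further states has counter at most $t-1$. Indeed, if the agent leaves the hub deterministically, it must walk the whole path, because the hub is always a strictly worse successor. It writes $t$ on the first state entered and on each $v_i$, and it writes $t+1$ on the further state.

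The stochastic action has expected counter $t-t/(D-2)$. This exceeds $\max\{0,t-k\}$ for all $1\le t<k(D-2)$. Every run therefore makes at least $k(D-2)-1$ rounds of $k+3$ actions each, which is $\Omega(Dn^2)$. □
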